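# A Short Proof of the Minimax Rate for Convex Adaptive Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex Adaptive Kernel Density Estimation (CAKE), due to Ganti and Gray, gives each sample point its own convex combination of base kernels. Their main theorem bounds the pointwise mean squared error (MSE) over a Hölder class by $O(n^{-2\beta/(2\beta+d)})$. Its proof minimizes an error bound over all deterministic weights and analyzes the minimum spectrally. We show that no optimization is needed. One Taylor inequality and convexity give the rate for every deterministic choice of weights and every sample size. A second short argument gives the same rate for the weights learnt by the CAKE quadratic program, for any fixed positive regularization parameter.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from an unknown density $f$ on $\mathbb R^d$. A kernel density estimator recovers $f$ by centering a kernel $k$ of bandwidth $h$ at each draw and averaging. A single bandwidth can be a poor fit when the smoothness of $f$ changes from place to place. Ganti and Gray (2011) therefore take $m$ bandwidths $h_1,\dots,h_m$ and let every sample point mix them in its own proportions:

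$$\hat f_\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\alpha_{ij}\,k_j(x-x_i),\qquad k_j(x)=\frac1{h_j^d}\,k\Big(\frac x{h_j}\Big).\tag{1}$$

Here $\alpha_{ij}\ge0$ and $\sum_j\alpha_{ij}=1$ for each $i$. Their main result (their Theorem 3) states that for bandwidths of order $n^{-1/(2\beta+d)}$ and large $n$, the MSE is $O(n^{-2\beta/(2\beta+d)})$, uniformly over points and over $\beta$-Hölder densities. This is the classical minimax rate (see Tsybakov, 2009).

**Previous Work.** Ganti and Gray treat the weights as constants and argue in three stages. Their Lemma 1 bounds the MSE by a quadratic form in the $nm$ weights. Their Lemma 2 minimizes this form by removing the positivity constraints for large $n$, solving the remaining problem with Lagrange multipliers, and estimating its value by spectral analysis. The sketch of that lemma calls on twelve supplementary lemmas. Finally they bound $f$ uniformly by applying the bias bound to a bounded kernel.

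The underlying bias and variance calculation for one kernel is classical, and we use it too (Tsybakov, 2009, Propositions 1.1 and 1.2). The closest result we know for varying kernels is Proposition 2.3 of Comte and Marie (2019). It treats the Wolverton–Wagner estimator in dimension one, where each observation has a single deterministic bandwidth. That proof quotes the uniform bound on $f$ from Tsybakov's Theorem 1.1, which in turn needs an auxiliary bounded kernel of the right order. For weights learnt from data, Rigollet and Tsybakov (2007) and Cruz Cortés and Scott (2017) bound the integrated error of related estimators, whereas the error considered here is pointwise.

**Our Contributions.** We prove the theorem from Taylor's formula (Section 3). The observation is that the classical bounds on the bias and the *second moment* of one kernel term both survive convex combination. All deterministic weights therefore attain the rate, and there is no need to find the best ones. This removes the quadratic form, its minimization, the spectral analysis and the threshold on $n$. The auxiliary kernel is also unnecessary. The Taylor inequality that controls the bias bounds $f$ as well, by the equivalence of norms on polynomials, a standard device in proofs of interpolation inequalities.

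Section 4 is not needed for that proof. It treats the learnt weights, which the argument of Ganti and Gray does not cover.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B$ for the unit ball of $\mathbb R^d$. The smallest and largest bandwidths are $h_{\min}$ and $h_{\max}$. The set of weight vectors allowed in (1) is $\mathcal A\subset\mathbb R^{nm}$. Integrals are over $\mathbb R^d$ unless marked otherwise.

## 2 Fixed and Learnt Weights

Ganti and Gray call $\hat f_\alpha$ a *CAKE like* estimator when $\alpha\in\mathcal A$ does not depend on the sample. These are the estimators in their MSE analysis. Their algorithm uses instead the minimizer $\hat\alpha$ over $\mathcal A$ of the regularized least squares cross validation score

$$J(\alpha)=\int\hat f_\alpha^2-2\alpha^Tv+\lambda|\alpha|^2,\qquad v_{ij}=\frac1{n^2}\sum_{p\ne i}k_j(x_i-x_p).\tag{2}$$

For $\lambda>0$ the score is strictly convex, so $\hat\alpha$ is unique.

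## 3 MSE for Fixed Weights

Fix $\beta,L>0$, and let $l$ be the largest integer strictly below $\beta$.

**Definition 1.** *A function $f:\mathbb R^d\to\mathbb R$ lies in the Hölder class $\Sigma(\beta,L)$ if it is $l$ times differentiable and, for all $x,y,u\in\mathbb R^d$,*

$$\big|D^lf(x)[u,\dots,u]-D^lf(y)[u,\dots,u]\big|\le L|x-y|^{\beta-l}|u|^l .$$

**Definition 2.** *A kernel $k:\mathbb R^d\to\mathbb R$ has order $l$ if $\int k=1$ and its moments of total degree $1,\dots,l$ vanish. Equivalently, $\int kP=P(0)$ for every polynomial $P$ of degree at most $l$.*

The two assumptions of Ganti and Gray are as follows.

**Assumption 1 (A1).** *The bandwidths tend to zero and their ratios are constant.*

**Assumption 2 (A2).** *The density $f$ lies in $\Sigma(\beta,L)$, the kernel has order $l$, and both $C_1=\int k^2$ and $C_2=\int|u|^\beta|k(u)|\,du$ are finite.*

We use only A2. The kernel may be signed and unbounded. Remark 1 compares these conventions with the printed ones.

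**Lemma 1.** *Let $f\in\Sigma(\beta,L)$ be a density. For each $x\in\mathbb R^d$ there is a polynomial $T$ of degree at most $l$ such that $T(0)=f(x)$ and*

$$|f(x-u)-T(u)|\le L|u|^\beta\qquad\text{for all }u\in\mathbb R^d.\tag{3}$$

*Moreover $f\le F$ for a constant $F$ that depends only on $\beta$, $L$ and $d$.*

*Proof.* Let $T$ be the Taylor polynomial of degree $l$ of $u\mapsto f(x-u)$ at $0$. For $l=0$, (3) is Definition 1. For $l\ge1$, Taylor's formula with Lagrange remainder gives some $\tau\in(0,1)$ with

$$f(x-u)-T(u)=\frac{(-1)^l}{l!}\big(D^lf(x-\tau u)-D^lf(x)\big)[u,\dots,u],$$

and (3) follows from Definition 1.

The polynomials of degree at most $l$ form a finite-dimensional space on which $\int_B|P|$ is a norm. Hence $|P(0)|\le c\int_B|P|$ for some $c=c(l,d)$. By (3) and $\int f=1$,

$$f(x)=T(0)\le c\int_B|T|\le c\,\big(1+L\operatorname{vol}(B)\big)=:F.\qquad\square$$

**Theorem 2.** *Assume A2. For all $n,m\ge1$, all positive bandwidths, every deterministic $\alpha\in\mathcal A$ and every $x_0\in\mathbb R^d$,*

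$$\mathbb E\big(\hat f_\alpha(x_0)-f(x_0)\big)^2\le L^2C_2^2\,h_{\max}^{2\beta}+\frac{FC_1}{n\,h_{\min}^d}.\tag{4}$$

*In particular, if $h_j=\Theta(n^{-1/(2\beta+d)})$ uniformly in $j$, then, with $f$ ranging over densities,*

$$\sup_{\alpha\in\mathcal A}\ \sup_{x_0\in\mathbb R^d}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E\big(\hat f_\alpha(x_0)-f(x_0)\big)^2=O\big(n^{-\frac{2\beta}{2\beta+d}}\big).$$

*Proof.* Put $Y_{ij}=k_j(x_0-x_i)$, and take $T$ from Lemma 1 at $x_0$. Since $k$ has order $l$, we have $\int k(u)T(h_ju)\,du=f(x_0)$. The two parts of Lemma 1 now give

$$|\mathbb EY_{ij}-f(x_0)|=\Big|\int k(u)\big[f(x_0-h_ju)-T(h_ju)\big]du\Big|\le LC_2h_{\max}^\beta,\tag{5}$$

$$\mathbb EY_{ij}^2\le F\int k_j^2\le FC_1h_{\min}^{-d}.\tag{6}$$

The left sides of (5) and (6) are convex functions of the random variable $Y_{ij}$, so both bounds also hold for $Y_i=\sum_j\alpha_{ij}Y_{ij}$. The $Y_i$ are independent and $\hat f_\alpha(x_0)$ is their average. Its absolute bias is therefore at most $LC_2h_{\max}^\beta$, and its variance is at most $n^{-2}\sum_i\mathbb EY_i^2\le FC_1/(nh_{\min}^d)$. This proves (4). For the stated bandwidths, both terms of (4) have order $n^{-2\beta/(2\beta+d)}$. $\square$

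This completes the proof of the theorem of Ganti and Gray. The weights selected by their Lemma 2 are one deterministic element of $\mathcal A$, so they are covered.

**Remark 1 (the printed statement).** We have made three notational corrections. The factor $h_j^{-d}$, present in their Equations (5) and (9), is missing from their Equation (14). The vanishing moments must exclude degree zero. The constant $C_2$ must be computed with $|k|$ when $k$ is signed.

Their Hölder class is also defined on $Q=[0,1]^d$, while their theorem ranges over all $x_0\in\mathbb R^d$. For that conclusion the smoothness must hold across the boundary, as in Definition 1. Otherwise the uniform density on $[0,1]$ with a Gaussian kernel is a counterexample, since $\mathbb E\hat f_\alpha(0)\to1/2$.

If one assumes smoothness only on $Q$, with $f=0$ outside, our proof still gives the rate uniformly over $x_0\in[\varepsilon,1-\varepsilon]^d$. Indeed, for $x\in Q$, (3) holds whenever $x-u\in Q$. Thus $\int_Q|T(x-y)|\,dy\le1+Ld^{\beta/2}$, which uniformly bounds the coefficients of $T$, and hence $f$. If $x\in[\varepsilon,1-\varepsilon]^d$ and $x-u\notin Q$, then $|u|\ge\varepsilon$, so $|T(u)|\le L_\varepsilon|u|^\beta$ for a constant $L_\varepsilon$ depending only on $\varepsilon,\beta,L,d$. Hence (3) holds at such $x$ for all $u$, with a larger constant.

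**Remark 2 (covariances).** The variance bound $C_1f_{\max}n^{-2}\sum_{i,j}\alpha_{ij}^2h_j^{-d}$ in their Lemma 1 leaves out the covariances between terms that share a sample point. With equal bandwidths and $\alpha_{ij}=1/m$, it is asymptotically too small by a factor of $m$ at a maximum of $f$. This does not affect the rate. The convexity step above accounts for these covariances without computing them.

## 4 MSE for Learnt Weights

Theorem 2 does not extend to arbitrary weights that depend on the data. For example, let $k$ be Gaussian and $h_2=2h_1\to0$, and let each $x_i$ choose whichever of the two kernels contributes more at $x_0$. The mean of the estimate tends to $f(x_0)\int\max\{k(u),2^{-d}k(u/2)\}\,du$, and this integral exceeds $1$.

The penalty in (2) prevents such behaviour by keeping $\hat\alpha$ near the uniform weights $\bar\alpha_{ij}=1/m$. To show this we use the usual basic inequality for penalized estimators (see van de Geer, 2000). Let $\kappa=\int|k|$. Splitting the integral at the unit sphere gives $\kappa\le\sqrt{C_1\operatorname{vol}(B)}+C_2<\infty$.

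**Lemma 3.** *Assume A2 and $\lambda>0$. For every $q\in\{1,\dots,n\}$,*

$$\mathbb E\big[\,|\hat\alpha-\bar\alpha|^2\ \big|\ x_q\big]\le\frac S\lambda,\qquad S=\frac{C_1}{nh_{\min}^d}+F\kappa^2+2mF\kappa .$$

*Proof.* The entries of $\hat\alpha-\bar\alpha$ lie in $[-1,1]$ and sum to zero. In particular $|\hat\alpha|^2-|\bar\alpha|^2=|\hat\alpha-\bar\alpha|^2$. So $J(\hat\alpha)\le J(\bar\alpha)$ implies

$$\lambda|\hat\alpha-\bar\alpha|^2\le\int\hat f_{\bar\alpha}^2+2\sum_{i,j}|v_{ij}|.\tag{7}$$

Let $K=\frac1m\sum_jk_j$ and $g(z)=\int K(y)K(y+z)\,dy$. Then $g(0)\le C_1h_{\min}^{-d}$, $\int|g|\le\kappa^2$, and $\int\hat f_{\bar\alpha}^2=n^{-2}\sum_{i,p}g(x_i-x_p)$. The right side of (7) is thus at most

$$\frac{C_1}{nh_{\min}^d}+\frac1{n^2}\sum_{i\ne p}\varphi(x_i-x_p),\qquad\varphi=|g|+2\sum_j|k_j| .$$

When $i\ne p$, at least one of these two indices differs from $q$. Integrating over that sample point first gives

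$$\mathbb E[\varphi(x_i-x_p)\mid x_q]\le F\int\varphi\le F(\kappa^2+2m\kappa).$$

There are fewer than $n^2$ such pairs, which proves the lemma. $\square$

**Theorem 4.** *Assume A2, let $m$ be fixed, and let $h_j=\Theta(n^{-1/(2\beta+d)})$. There is a constant $C$, independent of $n$ and $\lambda>0$, such that, with $f$ ranging over densities,*

$$\sup_{x_0\in\mathbb R^d}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E\big(\hat f_{\hat\alpha}(x_0)-f(x_0)\big)^2\le C\Big(1+\frac1\lambda\Big)n^{-\frac{2\beta}{2\beta+d}}.$$

*Proof.* We apply the Cauchy–Schwarz inequality and then condition on $x_i$, which determines $Y_{ij}$. By Lemma 3 and (6),

$$\mathbb E\big(\hat f_{\hat\alpha}(x_0)-\hat f_{\bar\alpha}(x_0)\big)^2\le\frac1{n^2}\sum_{i,j}\mathbb E\big[Y_{ij}^2\,|\hat\alpha-\bar\alpha|^2\big]\le\frac{mS}{\lambda}\cdot\frac{FC_1}{nh_{\min}^d}.$$

Here $1/(nh_{\min}^d)=O(n^{-2\beta/(2\beta+d)})$, and so $S=O(1)$. Theorem 2 applied to $\bar\alpha$, together with $(a+b)^2\le2a^2+2b^2$, finishes the proof. $\square$

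Inequality (7) holds sample by sample, and its right side does not involve $\lambda$. Theorem 4 therefore remains true, with $\lambda_0$ in the bound, if $\lambda$ is chosen from $[\lambda_0,\infty)$ by cross validation or any other measurable rule, for a fixed $\lambda_0>0$.

## 5 Conclusions

The minimax rate for CAKE like estimators follows from two classical estimates for a single kernel, because both are preserved by convex combination. It holds for all deterministic weights and all $n$, with a constant that does not depend on $m$. The learnt estimator has the same rate when $\lambda$ is bounded away from zero, because its weights then stay close to uniform. We do not claim this rate for learnt weights with $\lambda=0$ or $\lambda\to0$, a regime that the original proof does not address either.
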